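# Prescribed Distance Growth and Undecidability for Uniformly Random CSS LDPC Codes Lifted from a Fixed Base

Claude

*Autonomous unpublished manuscript*

## Abstract

Kasai proved that uniformly random commuting permutation lifts of the all-ones $J\times L$ base, with $J\ge3$ and even $L>2J$, have distance two with high probability. We study how far such a conclusion can extend to other bases. Let $1\le D(P)\le P$ be any integer function computable in time polynomial in $\log P$. We construct a fixed binary base of positive design rate whose uniformly random commuting $P$-fold lift has minimum distance $\Theta(D(P))$ with high probability as $P\to\infty$. In particular, linear distance and every rational power between zero and one occur. It follows that no algorithm can distinguish bases with linear typical distance from bases with bounded typical distance. The failure probability can be made smaller than any prescribed inverse polynomial, and no base of positive design rate has typical distance tending to infinity with superpolynomially small failure probability. Our bases are large and irregular, and we do not optimize their rates or distance constants.

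## 1 Introduction: how the typical distance depends on the base

A classical protograph code is obtained by replacing the ones of a fixed base matrix with independent random permutation matrices [1, 2]. Its typical distance is studied through average weight enumerators computed from the base [3]. For a Calderbank–Shor–Steane (CSS) code, the corresponding model lifts two base matrices and conditions on commutation.

Kasai [4] analyzed this model for two all-ones $J\times L$ matrices with $J\ge3$ and even $L>2J$. The relative distance tends to zero, and in fact the distance equals two with high probability [4, Theorem 4.1 and Appendix B]. The cause is entropic: lifts with many equal columns outnumber all others. General bases are left open [4, Sec. 2.1]. Does conditioning on commutation always destroy the distance, and if not, can one tell from the base when it does?

Both answers are negative. Theorem 4.1 takes any polynomial-time computable integer function $1\le D(P)\le P$ and produces one base of positive design rate whose typical distance is within a constant factor of $D(P)$. The sampling law is that of [4]: arbitrary permutation blocks, labeled matrix pairs, and no condition other than commutation. The conclusion holds along all lift sizes. With block length $n$, there are thus bases with typical distance $\Theta(n)$, $\Theta(\log n)$, and $\Theta(n^\theta)$ for each rational $0\le\theta\le1$.

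Corollary 4.2 shows that linear and bounded typical distance cannot be distinguished algorithmically. Hence the theorem of [4] has no extension to an effective classification of bases. Even a recursively enumerable sufficient condition for vanishing relative distance must miss some base of bounded typical distance.

Asymptotically good quantum low-density parity-check (LDPC) codes are known from structured constructions [5, 6, 7]. Distance amplification and random inner encodings turn them into an ensemble approaching the Gilbert–Varshamov bound [10]. That ensemble starts from a good outer code, whereas the uniform law includes every commuting lift. Sequential sampling [11] generates sparse commuting checks without a proof of uniformity. Hardness results for quantum distance [12] concern one finite code, whose distance is computable. We are not aware of a published distance theorem for the uniform law beyond [4]. Our results concern that law and give no new code parameters.

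Placing good codes in the sample space is not enough. Disjoint unions of lifts are lifts, and one small component makes the distance small. Uniform laws on locally constrained graphs can indeed favor small components [13, Theorem 7]. The central step below uses entropy to remove them. We add permutations that do not affect the code, but whose number of choices drops by a large power of $P$ for each additional component.

Several ingredients come from earlier work. The codes inside our lifts are quantum Tanner codes [6], analyzed by the method of [7, 8] with the local codes of [7, 9]. Certifying a tower of expanders by local rules on a tree is an idea of Adler, Köhler, and Peng [14]. Our tower uses the finite-state action of integer matrices on digit strings [15]. Locally checked computations go back to tiling theory [16], and related constructions for Hamiltonians use the system size as input [17] or prove undecidability [18]. We remove multiple edges with Shor's code [19], much as in Hastings's weight reduction [20].

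Section 2 defines the ensemble and two intermediate descriptions, word systems and local rules. Section 3 states the lemmas connecting them and computes the distance of the resulting code. Section 4 proves the main theorem and its consequences. Appendices A–D supply the remaining proofs.

## 2 The ensemble, word systems, and local rules

We first define the sampling model. We then introduce matrix equations in unknown permutations, and local constraints on colored graphs.

### 2.1 The uniform ensemble and CSS distance

Check matrices are over $\mathbb F_2$. A permutation $g$ is identified with the matrix $e_x\mapsto e_{gx}$, and its *support* is the set of points it moves. A pair $(H_X,H_Z)$ *commutes* if $H_XH_Z^{\mathsf T}=0$. Its distance is

$$
d=\min\{\operatorname{wt}(v):v\in(\ker H_Z\setminus\operatorname{row}H_X)\cup(\ker H_X\setminus\operatorname{row}H_Z)\}.
$$

The *surplus* of a matrix pair is its number of columns minus its total number of rows.

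A *base* is a commuting pair $B=(B_X,B_Z)$ of binary matrices, of sizes $J_X\times L$ and $J_Z\times L$. Its *design rate* is $1-(J_X+J_Z)/L$. A *$P$-fold lift* replaces each one by a $P\times P$ permutation matrix and each zero by a zero block. Let $\mathcal G_P(B)$ be the set of commuting lifts, and let $U_P$ be the uniform distribution on it. The set is nonempty, since all nonzero blocks may be identities. The block length is $n=LP$, and every sample has rate at least the design rate.

*With high probability* means with probability tending to one as $P\to\infty$, with $B$ fixed.

### 2.2 Word systems

Fix finitely many symbols, called *generators*. An *expression* is a finite formal sum of words in the generators and their inverses. Assigning permutations of $[P]=\{1,\dots,P\}$ to the generators turns each expression into a binary $P\times P$ matrix.

A *relation* requires an expression to vanish. An equality of two words is a special case. A *word system* consists of finitely many relations and two matrices $M_X,M_Z$ of expressions with the same number of columns. A *solution of size $P$* is an assignment that satisfies the relations and makes $(M_X,M_Z)$ commute. Each solution defines a CSS code.

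### 2.3 Local rules

Fix a finite set of colors and a finite list of permutation names. A *structure* is a finite set $W$ of colored nodes with one permutation of $W$ for each name. A *clause* has the form

> for every node $x$, if $w_1x,\dots,w_tx$ have colors $c_1,\dots,c_t$, then $wx=x$,

where $t\ge1$ and $w,w_1,\dots,w_t$ are words. We also allow the conclusion "false". A *rule* is a finite set of clauses, and a *model* is a structure satisfying them. A rule can thus impose any condition on the colors within bounded distance of a node, and can demand equalities that depend on those colors. Every model is a disjoint union of connected models.

We reserve disjoint sets of colors $R_{\rho,i}$, for $\rho\in\{0,1,2\}$ and $1\le i\le4-\rho$. Nodes with these colors are *special*. A rule is *admissible* if it has the following properties.

- **(A1)** Each connected model has a *flag* $\rho$ such that it contains exactly one node with color in each of $R_{\rho,1},\dots,R_{\rho,4-\rho}$, and no other special node. We define its *size* to be $3|W|+\rho$.
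- **(A2)** There are $O(v^2)$ isomorphism classes of connected models with at most $v$ nodes.
- **(A3)** Every sufficiently large integer is the size of a connected model.

We may designate some names as *quiet*, provided their permutations fix all special nodes in every model.

## 3 From a local rule to a typical code

The first two lemmas make the connected models of an admissible rule typical under a uniform lift law. The next two supply a suitable rule. The last computes the distance of the code carried by its models.

### 3.1 Realizing a word system by a base

A base has an independent permutation in each nonzero position, whereas a word system may reuse generators and impose extra relations. Commutation alone can enforce both features.

**Lemma 3.1 (Realization with equal fibers).** From a word system that has positive surplus and at least one solution, one can compute a base $B$ with the same surplus and a constant $C_0$ with the following property. For every $P$, there is a map from $\mathcal G_P(B)$ onto the solutions of size $P$ whose fibers all have the same cardinality. The distances of a lift and of its image differ by a factor of at most $C_0$.

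*Proof.* See Appendix A. ∎

### 3.2 Concentration on connected models

Suppose the generators include a symbol $\hat g$ for each name $g$ of an admissible rule, and let $\pi_*$ be a specified word. An assignment *encodes* a connected model $W$ of size $P$ and flag $\rho$ if $[P]$ can be identified with the union of $W\times\{0,1,2\}$ and $\rho$ *spare points* so that:

- **(E1)** $\hat g(x,i)=(gx,i)$ for every name $g$, and $\hat g$ fixes the spare points when $g$ is quiet.
- **(E2)** $\pi_*$ is an involution supported exactly on the spare points and the points over special nodes. It does not exchange two spare points.

**Lemma 3.2 (Concentration on connected models).** From an admissible rule with designated quiet names and an integer $\gamma\ge1$, one can compute generators, relations, and a word $\pi_*$ with the following property. A uniformly random assignment on $[P]$ satisfying the relations encodes a connected model of size $P$ with probability $1-O(P^{-\gamma})$.

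*Proof.* See Appendix B. ∎

### 3.3 A rule for a tower of quantum Tanner codes

Let $\Gamma$ be the kernel of $\mathrm{SL}_3(\mathbb Z)\to\mathrm{SL}_3(\mathbb Z/3)$. The next lemma is a version of the known quantum Tanner code theorem. We include a proof because [8] states it for Ramanujan graphs.

**Lemma 3.3 (Quantum Tanner codes over quotients of $\Gamma$).** There are a generating list $\alpha_1,\dots,\alpha_\Delta$ of $\Gamma$, a constant $\delta_0>0$, and matrices $Q_X,Q_Z$ of expressions in symbols $\lambda_a,\lambda'_a$ $(1\le a\le\Delta)$ with the following properties. The matrices have $\Delta^2$ columns and surplus $\Delta^2/4\ge4$. If $\lambda_a$ and $\lambda'_a$ act on a finite quotient $G$ of $\Gamma$ by left and right multiplication by $\alpha_a$, the resulting pair $Q(G)$ commutes and

$$
\delta_0|G|\le d(Q(G))\le\Delta^2|G|.
$$

*Proof.* See Appendix D. ∎

Fix these data once and for all. Let $k_0$ be the number of logical qubits of $Q(1)$, the code of the trivial group. Fix a power $\mu$ of three such that $q=\mu^8>4k_0$, and put

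$$
G_j=\ker\bigl(\mathrm{SL}_3(\mathbb Z/3\mu^j)\to\mathrm{SL}_3(\mathbb Z/3)\bigr),\qquad j\ge0.
$$

This group has order $q^j$. It is a quotient of $\Gamma$, because reduction of $\mathrm{SL}_3(\mathbb Z)$ modulo any integer is surjective.

Call $D:\mathbb N\to\mathbb N$ a *profile* if $1\le D(P)\le P$ and $D(P)$ is computable in time polynomial in the number of binary digits of $P$.

**Lemma 3.4 (A rule with prescribed group order).** From a polynomial-time machine for a profile $D$, one can compute an admissible rule whose names include $\lambda_a,\lambda'_a,\pi,h_1,\dots,h_{k_0}$. The nodes of each connected model, of size $P$, split into *active* and *idle* nodes, with all special nodes idle, so that:

1. The permutations $\lambda_a,\lambda'_a$ fix the idle nodes. The active nodes form a nonempty union of copies of one group $G_j$, on which they act by left and right multiplication by $\alpha_a$. Here $D(P)/q^3\le q^j\le D(P)$.
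2. The permutation $\pi$ is an involution supported exactly on the nonspecial idle nodes.
3. Each $h_i$ is an involution that exchanges the idle nodes with a set $Y_i$ of active nodes and fixes all other nodes. The sets $Y_i$ are pairwise disjoint.

*Proof.* See Appendix C. ∎

We designate $\lambda_a,\lambda'_a$, and $\pi$ as quiet.

### 3.4 The code carried by an encoding

Evaluating $Q_X,Q_Z$ on an encoding gives a copy of $Q(1)$ at each point outside the active part. Two additional block rows remove the logical qubits of these small codes.

Choose row vectors $x_1,\dots,x_{k_0}$ and $z_1,\dots,z_{k_0}$ representing bases of the $X$-type and $Z$-type logical classes of $Q(1)$. Put $\Pi=\hat\pi\pi_*$, and define

$$
M_X=\begin{pmatrix}Q_X(\hat\lambda,\hat\lambda')\\ \sum_i x_i\otimes\hat h_i(1+\Pi)\end{pmatrix},\qquad
M_Z=\begin{pmatrix}Q_Z(\hat\lambda,\hat\lambda')\\ \sum_i z_i\otimes\hat h_i(1+\Pi)\end{pmatrix}.
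\tag{3.1}
$$

Here $x\otimes E$ is the row with the expression $E$ wherever $x$ has a one. The surplus is $\Delta^2/4-2>0$.

**Lemma 3.5 (Distance of an encoding).** If an assignment encodes a connected model of the rule in Lemma 3.4, then (3.1) commutes and has distance $d(Q(G_j))$.

*Proof.* Call a point idle if it is spare or lies over an idle node, and active otherwise. The upper parts of (3.1) define a direct sum of copies of $Q(G_j)$ on the active points and one copy of $Q(1)$ at each idle point.

The involution $\Pi$ pairs all idle points and fixes all active points. For an idle point $p$, call $x_i\otimes(e_p+e_{\Pi p})$ and $z_i\otimes(e_p+e_{\Pi p})$ *pair checks*. Row $p$ of the last block row of $M_X$ is

$$
\sum_i x_i\otimes(e_{p_i}+e_{\Pi p_i}),\qquad p_i=\hat h_i^{-1}p.
$$

Terms with $p_i$ active vanish, so this row is a sum of pair checks.

Conversely, every pair contains a point $p'$ that is not spare. The point $p=\hat h_ip'$ is active and is fixed by $\hat h_{i'}$ for all $i'\ne i$. Row $p$ is therefore exactly the $i$th pair check. Thus the last block row spans precisely the $X$-type pair checks. The same holds for $Z$.

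Pair checks commute with the checks of $Q(1)$. They commute with each other because the two points contribute equal inner products. The two copies of $Q(1)$ on a pair have $2k_0$ logical qubits, and their $2k_0$ pair checks are independent modulo the old checks. No logical qubit remains there. Only the copies of $Q(G_j)$ contribute to the distance. ∎

## 4 Main theorem: prescribed minimum-distance growth

We combine the preceding lemmas, and then derive the limits they place on general distance theorems.

**Theorem 4.1 (Every profile is a typical distance).** Let $D:\mathbb N\to\mathbb N$ satisfy $1\le D(P)\le P$ and be computable in time polynomial in the number of binary digits of $P$. Let $\gamma\ge1$ be an integer. There are a binary base $B$ of positive design rate and a constant $C$ such that

$$
\Pr_{U_P}\bigl\{D(P)/C\le d\le C\,D(P)\bigr\}=1-O(P^{-\gamma})\qquad(P\to\infty).
$$

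Both $B$ and $C$ can be computed from $\gamma$ and a polynomial-time machine for $D$.

*Proof.* Apply Lemma 3.2 to the rule of Lemma 3.4, and adjoin the matrices (3.1). This gives a word system of positive surplus.

Among the assignments satisfying its relations, a fraction $1-O(P^{-\gamma})$ are encodings. All encodings commute by Lemma 3.5, so their fraction among the solutions is at least as large. By Lemmas 3.3–3.5, each encoding has distance between $\delta_0D(P)/q^3$ and $\Delta^2D(P)$.

Let $B$ be the base from Lemma 3.1. Since the fibers have equal size, $U_P$ induces the uniform law on solutions. Distances change by a factor of at most $C_0$. All steps are effective, because the data of Lemma 3.3 are fixed independently of $D$ and $\gamma$. ∎

Taking $D(P)=P$ gives a uniform ensemble with positive rate and linear distance. With high probability its logical weight enumerators vanish below a fixed relative weight, so the typical exponent bound of [4, Lemma 3.2] also fails for general bases. Other choices are $\lceil P^\theta\rceil$ for rational $0\le\theta\le1$, and $\lceil\log_2(P+1)\rceil$. Since primality is decidable in polynomial time [21], some base has linear typical distance at prime lift sizes and bounded typical distance at composite ones.

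Call a base of positive design rate *linear* if $d\ge\delta n$ with high probability for some $\delta>0$. Call it *bounded* if $d\le C$ with high probability for some $C$.

**Corollary 4.2 (Undecidability of the typical distance).** No recursively enumerable set of bases contains every linear base and no bounded base. The same holds with "linear" and "bounded" interchanged. In particular, no algorithm decides whether a base is linear, even when it is promised to be linear or bounded.

*Proof.* For a Turing machine $T$, let $D_T(P)=1$ if $T$ halts on empty input within $\lfloor\log_2P\rfloor$ steps, and let $D_T(P)=P$ otherwise. This is a profile, and a polynomial-time machine for it can be computed from $T$. Theorem 4.1 gives a base that is bounded if $T$ halts and linear otherwise. A set as in the first assertion would let us enumerate the nonhalting machines, which is impossible. Interchanging the values $1$ and $P$ proves the second assertion. ∎

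The polynomial failure probability in Theorem 4.1 cannot be improved to a superpolynomially small one when $D(P)\to\infty$.

**Proposition 4.3 (A lower bound on the failure probability).** Let $B$ be any base of positive design rate, with $L$ columns and $E$ ones. Then $\Pr_{U_P}\{d\le L\}\ge\frac12P^{-E}$ for infinitely many $P$.

*Proof.* The probability that every permutation block fixes the point $P$ is $\theta_P=|\mathcal G_{P-1}(B)|/|\mathcal G_P(B)|$. On this event the base code is a direct summand. It has a logical qubit, so $d\le L$. Moreover,

$$
\prod_{i=2}^P\theta_i=|\mathcal G_P(B)|^{-1}\ge(P!)^{-E}.
$$

This rules out $\theta_i<\frac12i^{-E}$ for all large $i$. ∎

Our bases have zero entries and unequal degrees, and their sizes and rates depend on the machine for $D$ and on $\gamma$. We do not determine which profiles occur for regular bases or for a prescribed small check weight.

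## Appendix A. Realization of word systems

This appendix proves Lemma 3.1. We first reduce to a system with no relations and at most one word in each entry. We then add checks that force a lift to follow those words.

### A.1 Removing relations and sums

For each relation $R=0$, append two new columns, an $X$-row $(1,R)$, and a $Z$-row $(0,1)$ supported on them. These rows commute exactly when $R=0$. In that case they are weight-one checks on the new qubits. We may therefore discard the list of relations without changing the solutions, surplus, or distance.

Let $N\ge2$ bound the number of terms in every entry. Replace each column by an $N\times N$ grid of columns, and add the checks of Shor's $[[N^2,1,N]]$ code with identity entries. These are an $X$-check on each horizontally adjacent pair of cells and a $Z$-check on each union of two consecutive grid rows. There are $N^2-1$ of them, so the surplus is unchanged. Every grid column represents logical $X$, and every grid row represents logical $Z$.

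Replace an entry $\sum_bw_b$ of $M_X$ by placing $w_b$ throughout grid column $b$. Replace an entry $\sum_av_a$ of $M_Z$ by placing $v_a$ throughout grid row $a$. These entries commute with the new checks. Their contribution to the check product is $\sum_{a,b}w_bv_a^{-1}$, as before, so the solutions are unchanged. Each code has been concatenated with Shor's code, which multiplies its distance by $N$.

Call the rows and columns of the resulting system *old*. Each nonzero entry is now a single word $w_{y\ell}$, in row $y$ and column $\ell$.

### A.2 The base

Form a graph whose vertices are the old columns, a vertex $o$, a vertex $s_y$ for each old row $y$, and two vertices $a_g,b_g$ for each generator $g$. Join $o$ to every other vertex, join $a_g$ to $b_g$, and join $s_y$ to $\ell$ for each nonzero entry $w_{y\ell}$. Let the loop $o,a_g,b_g,o$ represent $g$.

For each nonzero entry, attach a disc along the loop $o,s_y,\ell,o$ followed by the loop spelling $w_{y\ell}^{-1}$. If this closed path has vertices $v_i$, indexed cyclically, use new vertices $u_i,z$ and the triangles

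$$
\{v_i,v_{i+1},u_i\},\qquad\{u_i,u_{i+1},v_{i+1}\},\qquad\{u_i,u_{i+1},z\}.
$$

Call the resulting connected simplicial complex $\mathcal K$. Each disc eliminates one loop $o,s_y,\ell,o$ by equating it with $w_{y\ell}$. Hence $\pi_1(\mathcal K,o)$ is free on the generators. The discs add no edge between existing vertices, so every simplex contains at most one old column.

Take one base column for each vertex of $\mathcal K$. Give each old row $y$ ones at its nonzero entries and at $s_y$. For every column that is not old, add a row of weight one. This row has the type of $y$ for the column $s_y$, and type $X$ otherwise. Each new column meets rows of only one type. These additions therefore impose no commutation condition and change neither surplus nor distance.

Next add, one at a time, a $Z$-row on every edge of $\mathcal K$ and an $X$-row on every triangle. With each such row, add a new *pivot* column. Put a one in the pivot for the new row, and for every existing row of the opposite type that meets its simplex in exactly one column. This defines $B$, again with unchanged surplus.

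### A.3 Counting the lifts

For a row $y$ with ones in nonpivot columns $a,b$, define its *transport* in a lift by $t_y(a,b)=H_{ya}^{-1}H_{yb}$. Consider an $X$-row and a $Z$-row, at least one of which comes from a simplex. They share at most two nonpivot columns.

If they share none, there is no condition. If they share one, they also share the pivot of the later row. Commutation then uniquely determines the block of the earlier row in that pivot, and this block occurs in no other condition. If they share two columns $a,b$, they share no pivot, and they commute exactly when their transports from $a$ to $b$ agree.

Let $t(a,b)$ be the transport of the $Z$-row on the edge $\{a,b\}$. The conditions from two-column overlaps say exactly that

$$
t(a,b)\,t(b,c)=t(a,c)\quad\text{on every triangle},
\tag{A.1}
$$

that each triangle row has these transports, and that $t_y(s_y,\ell)=t(s_y,\ell)$ for every old entry. For an old $Z$-row, the last equality is imposed by a triangle containing $\{s_y,\ell\}$.

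Fix a spanning tree of $\mathcal K$ containing the star at $o$. A family $t$ satisfying (A.1) is specified by arbitrary permutations on the tree edges and a homomorphism $\pi_1(\mathcal K,o)\to S_P$. The homomorphism is an assignment to the generators, and we take it as the image of the lift.

Permute coordinates within block columns so that all tree transports are identities. Then permute rows within block rows so that $H_{ys_y}=I$. The old blocks become the evaluated words $w_{y\ell}$. Thus the remaining conditions, those between old rows, hold exactly when the assignment is a solution.

Given a solution, we may freely choose the tree transports, one nonpivot block in each row, and the block of each simplex row in its own pivot. Everything else is determined. All fibers therefore have the same positive size. In particular, a commuting lift exists. Applying its check product to vectors that are constant on blocks shows that $B$ commutes.

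### A.4 Comparing distances

Suppose the last added row has type $X$. After permuting its pivot coordinates, commutation forces the lift to have the form

$$
H_X'=\begin{pmatrix}H_X&0\\0&I\end{pmatrix}S,\qquad
H_Z'=\begin{pmatrix}H_Z&0\end{pmatrix}S^{\mathsf T},\qquad
S=\begin{pmatrix}I&0\\U&I\end{pmatrix}=S^{-1}.
$$

Here $(H_X,H_Z)$ is a commuting lift of the preceding base, and $U$ has at most three nonzero blocks. Multiplication by $S$ or $S^{\mathsf T}$ changes weights by a factor of at most four. Removing the row and its pivot therefore changes the distance by at most this factor. The case of a $Z$-row is symmetric. Removing all simplex rows in reverse order proves Lemma 3.1. ∎

## Appendix B. Counting proof of the concentration lemma

This appendix proves Lemma 3.2. The first relations force a model, which may be disconnected and may leave points unused. Further generators then make both defects rare.

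We use one observation throughout. If $b^3=1$, then

$$
(1+a)(1+b)=0\quad\Longleftrightarrow\quad a\text{ and }b\text{ have disjoint supports}.
\tag{B.1}
$$

Indeed, the left side says that $a$ preserves each pair $\{x,bx\}$ with $bx\ne x$. Preserving all three pairs in a 3-cycle is equivalent to fixing its points.

### B.1 Relations that force a model

**Blocks.** For each color $c$, take a copy of the symmetric group on $\{0,1,2\}$, with its elements as generators and its multiplication table as relations. Require the sum of its six elements to vanish. This excludes orbits of sizes two and six, whose stabilizers have odd order. Let $\sigma_c$ be the element $(0\,1\,2)$ of this copy. Using (B.1), require the $\sigma_c$ to have pairwise disjoint supports.

The set $[P]$ now splits into colored *blocks* of three points, with well-defined positions $0,1,2$, and spare points fixed by all copies. Let $W$ be the set of blocks. Put $\omega=\prod_c\sigma_c$, and let $\tau$ be the product of all copies of $(1\,2)$.

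**Clauses.** Require each $\hat g$ to commute with $\omega$ and $\tau$. It then permutes the spare points and permutes the blocks while preserving positions. This defines a permutation $g$ of $W$.

The expression $p_c=\sigma_c+\sigma_c^2$ acts as the same nonzero idempotent on every block of color $c$, and as zero elsewhere. For a clause, the product

$$
p=\prod_{i=1}^t\hat w_i^{-1}p_{c_i}\hat w_i
$$

acts as this idempotent on exactly the blocks satisfying the premise. Impose $(1+\hat w)p=0$, or $p=0$ if the conclusion is "false". These relations hold exactly when $W$ is a model.

**Spare points.** For each $\rho\in\{0,1,2\}$, take a copy $\Sigma_\rho$ of the symmetric group on $4-\rho$ numbered triples and $\rho$ further points, again with its multiplication table. Its degree is $12-2\rho$. Impose three conditions.

- The element acting as $\beta\in S_3$ on the $i$th triple equals the product of the copies of $\beta$ for the colors in $R_{\rho,i}$.
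- Every element of $\Sigma_\rho$ has support disjoint from that of $\sigma_c$, for each nonspecial color $c$.
- Every quiet $\hat g$ commutes with $\Sigma_\rho$.

Choose a fixed-point-free involution $\pi_\rho\in\Sigma_\rho$ that pairs each further point with a point of a triple. Put $\pi_*=\pi_0\pi_1\pi_2$. An assignment satisfying all relations so far is a *core*.

Suppose the model of a core is connected, with flag $\rho$. For $\rho'\ne\rho$, a transposition of $\Sigma_{\rho'}$ acts trivially, so that whole group does. The group $\Sigma_\rho$ acts faithfully, because a 3-cycle acts nontrivially, and its transpositions act as transpositions. The images of its adjacent transpositions therefore form a path. Hence it acts naturally on $12-2\rho$ points and fixes the rest.

These points are the special blocks and $\rho$ spare points. A quiet $\hat g$ fixes each of them, since it centralizes their full symmetric group. Thus there are at least $\rho$ spare points, and if there are exactly $\rho$, the core is an encoding.

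Conversely, every connected model of size $P$ gives such a core, with all $\hat g$ fixing the spare points. A permutation commuting with this core fixes the orbit of $\Sigma_\rho$ pointwise, and hence every block by connectivity. Conjugation and (A3) therefore give at least $P!$ encoding cores for large $P$.

### B.2 Counting cores

Write $P=3V_0+\rho_0$ with $\rho_0\in\{0,1,2\}$, and assume $P\ge6$. If a core has $V$ blocks and its model has $\eta$ components, define its *deficit* by

$$
m=V_0-V+\eta.
$$

Then $m\ge1$, with equality exactly when $V=V_0$ and $\eta=1$. Also $\eta\le m$, and there are at most $3m+2\le5m$ spare points.

For large $P$, property (A2) leaves at most $P^{3m}$ choices for the list of isomorphism types of the components. There are at most $P!$ placements of their blocks. Each $\hat g$ has at most $P^{5m}$ possible actions on the spare points. The three groups $\Sigma_\rho$ are generated by $27$ transpositions in total. Each acts as a prescribed number, at most $\eta$, of disjoint transpositions, and so has at most $P^{2m}$ possible images. Hence the number of cores of deficit $m$ is at most

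$$
P!\,P^{C_1m},\qquad C_1=57+5\cdot(\text{number of names}).
\tag{B.2}
$$

### B.3 Weighting the cores

For a set $R$ of colors, an *$R$-filler* is a new generator $\varphi$ with $\varphi^3=1$ whose support is disjoint from those of $\tau$, of $\omega\varphi\omega^{-1}$, and of $\sigma_c$ for $c\in R$. These conditions are relations by (B.1).

The condition involving $\tau$ excludes positions $1$ and $2$. The one involving $\omega$ excludes the spare points, since $\omega$ fixes them. A filler is therefore an arbitrary permutation of order dividing three on the position-$0$ points of the blocks with colors outside $R$.

Let $F(v)$ count the solutions of $\varphi^3=1$ in $S_v$, with $F(0)=1$. Moser and Wyman [22] proved

$$
F(v)\sim3^{-1/2}(v/e)^{2v/3}\exp(v^{1/3}).
$$

Thus $F(v)/F(v-1)\sim v^{2/3}$. Since $v!/(v-i)!\ge(v/e)^i$, there is an absolute constant $C_2$ such that $F(v-i)/F(v)\le(C_2v^{-2/3})^i$ for $0\le i\le v$. For large $P$ and $v\ge V_0-4$, it follows that

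$$
\frac{F(v-i)}{F(v)}\le P^{-i/2},\qquad \frac{F(V_0)}{F(V_0-4)}\le P^4.
\tag{B.3}
$$

Put $A_2=2(C_1+\gamma)$ and $A_1=2(2C_1+4A_2+\gamma)$. Add $A_1$ fillers for the set $\bigcup_\rho R_{\rho,1}$, and $A_2$ fillers for the set of all special colors. By (A1), a core with deficit $m$ and $\zeta$ special nodes has exactly

$$
F(V_0-m)^{A_1}F(V-\zeta)^{A_2}
$$

extensions. The encoding cores alone contribute at least

$$
P!\,F(V_0-1)^{A_1}F(V_0-4+\rho_0)^{A_2}
\tag{B.4}
$$

assignments.

A core with $m=1$ that is not an encoding has flag $\rho<\rho_0$. By (B.2) and (B.3), the total contribution of these cores, divided by (B.4), is at most $P^{C_1-A_2/2}=P^{-\gamma}$. For each $m\ge2$, the corresponding ratio is at most

$$
P^{\,C_1m+4A_2-A_1(m-1)/2}\le P^{-\gamma(m-1)}.
$$

Summing these bounds proves Lemma 3.2. ∎

## Appendix C. Construction of the local rule

This appendix proves Lemma 3.4. Each connected model will be a tree. Its upper levels carry the groups $G_k$, and a computation on its bottom level checks where that tower stops.

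A color is a tuple of finitely many fields, and unused fields have a fixed default value. A partial injection with disjoint domain and range is stored as an involution. Color bits mark the domain and range, and clauses require the involution to exchange them and fix all other nodes. Each node also has a parity bit, zero at a root and opposite to that of its parent otherwise. A partial injection that reverses this bit, such as a child map, is stored as two involutions, one for each parity of the source.

### C.1 The tree and its size

Each node is *inner*, *bottom*, or a *leaf*. Inner and bottom nodes are *tree nodes*. Every node is either a root, which must be inner, or the $i$th child $y_i$ of a unique node $y$, with $i$ recorded in its color. Every node carries a *header* $(\rho,b,b')$, equal to that of its parent, where

$$
\rho\in\{0,1,2\},\qquad q\le b<q^2+q,\qquad b'\in\{b-1,b\}.
$$

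An inner node has children $0,\dots,q-1$, all tree nodes. A bottom node has children $0,\dots,b-1$ or $0,\dots,b$, all leaves. Leaves have no children.

A permutation $s$ preserves the three kinds of node, fixes roots and leaves, and satisfies

$$
s(y_i)=y_{i+1}\quad(i<q-1),\qquad s(y_{q-1})=(sy)_0
$$

for inner $y$. The children of an $s$-cycle of inner nodes form a single $s$-cycle that is $q$ times as long. Following parents therefore always ends at a root.

Below a root, each level of tree nodes is one $s$-cycle and so has one kind. The tree nodes thus form a complete $q$-ary tree with levels $0,\dots,K$, for some $K\ge1$. Number level $k$ lexicographically by $0,\dots,q^k-1$. Its first and last nodes are marked by bits computed from the parent's bits and the child index.

Each level $k\ge1$ carries a *letter* $(r_k,u_k,v_k)$, constant along $s$, where $0\le r_k<q$ and $u_k,v_k$ are bits. Require both bit sequences to be nonincreasing. Then $u_k=1$ exactly for $k\le j$, and $v_k=1$ exactly for $k\le\nu$, for some $0\le j,\nu\le K$.

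A symbol $<$, $=$, or $>$, updated from parent to child, compares the address of a node with $r_1\cdots r_k$. Require a bottom node to have $b+1$ children exactly when its symbol is $<$. The number of nodes in the tree, including its leaves, is then

$$
V=(1+q+\dots+q^K)+bq^K+r,\qquad r=\sum_{k=1}^Kr_kq^{K-k}.
\tag{C.1}
$$

### C.2 The groups

Each node $y$ on a level $1\le k\le j$ carries a digit matrix $\xi(y)\in\{0,\dots,\mu-1\}^{3\times3}$. Require the digits of siblings to increase strictly in lexicographic order, and the first node of each level to have digit zero. For the analysis, define

$$
\operatorname{val}(\text{root})=I,\qquad
\operatorname{val}(y)=\operatorname{val}(y^-)+3\mu^{k-1}\xi(y),
$$

where $y^-$ is the parent. The values on level $k$ are $q^k$ distinct matrices with entries in $[0,3\mu^k)$, and they include $I$.

Let $T$ be one of the $2\Delta$ linear maps $x\mapsto\alpha_ax$ and $x\mapsto x\alpha_a$ on integer matrices. Introduce a permutation $f_T$ fixing roots and leaves. On levels $1,\dots,j$, require $f_Ty$ to be a child of $f_T(y^-)$. On levels $j+1,\dots,K$, require $f_T(y_i)=(f_Ty)_i$.

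On levels $0,\dots,j$, store an integer *carry matrix* $\chi_T$. Its entries are bounded in absolute value by $3M+1$, where $M$ bounds the absolute values of the entries of the $\alpha_a$. Require

$$
\chi_T(\text{root})=\frac{T(I)-I}3,\qquad
\mu\,\chi_T(y)=\chi_T(y^-)+T(\xi(y))-\xi(f_Ty).
$$

By induction, these equations are equivalent to

$$
T(\operatorname{val}y)-\operatorname{val}(f_Ty)=3\mu^k\chi_T(y)\qquad\text{on each level }k\le j.
\tag{C.2}
$$

The values on level $k$ are therefore closed, modulo $3\mu^k$, under multiplication by the generators of $G_k$. They contain $I$ and number $|G_k|$, so they are exactly $G_k$. The sibling order now determines all digits, and (C.2) determines $f_T$ and the carries.

Conversely, this labeling satisfies the clauses. Each element of $G_{k-1}$ has $q$ lifts to $G_k$, and the carries defined by (C.2) obey the stated bound.

It follows that level $K$ consists of $q^{K-j}$ copies of $G_j$, on which the $f_T$ act by left and right multiplication.

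### C.3 The computation

We first bring the header and letters to the start of level $K$. Define an injection $e$ on inner nodes by $e(y)=y_1$ when $y$ is first on its level, and $e(sy)=s(e(y))$ when $y$ is not last. It sends node $x$ of level $k$ to node $x+1$ of level $k+1$.

Give each tree node an input symbol. The root holds the header, and the first node of every other level holds that level's letter. The node $e(y)$ holds the symbol of $y$, and all remaining tree nodes hold a blank. Level $K$ then reads the letters of levels $K,K-1,\dots,1$, followed by the header and blanks.

View level $K$ as a grid with $q^\nu$ rows and $q^{K-\nu}$ columns. A row consists of the descendants of one node on level $\nu$. The next cell in a row is given by $s$. The cell below is given by a permutation $s'$ that equals $s$ on levels at most $\nu$, satisfies $s'(y_i)=(s'y)_i$ on the remaining levels, and fixes leaves. Bits marking the first and last rows and columns are computed from parent to child.

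Require all nonblank input symbols on level $K$ to lie in the first row. Require the rows to be successive configurations of a deterministic one-tape machine started on this input. Halting configurations repeat, the head may not leave the grid, and the state in the last row must be accepting. These are the usual local conditions on a computation table.

The machine computes $P=3V+\rho$ from (C.1), and accepts exactly when

$$
j=\min\{K,\lfloor\log_qD(P)\rfloor\}.
\tag{C.3}
$$

Since $q^K\le P\le q^{K+3}$, it can be made to run in time polynomial in $K$. These bounds and $D(P)\le P$ also give $D(P)/q^3\le q^j\le D(P)$.

### C.4 Active and idle nodes

A leaf is active if its child index is less than $b'$. All other nodes are idle. Define $\lambda_a$ and $\lambda'_a$ to fix idle nodes and to send an active leaf $y_i$ to $(f_Ty)_i$, for the corresponding map $T$. This gives property 1.

Order the active leaves lexicographically. Order the idle nodes level by level, placing the at most two idle children of a bottom node immediately after it. In each order, the predecessor and successor are given by bounded words selected by nearby colors. In particular, the first node of the next level is reached from the last node $y$ of an inner level as $(sy)_0$.

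Use a counter along the idle order to make its first $4-\rho$ nodes special, with the $i$th colored in $R_{\rho,i}$. No other node is special. Mark the remaining idle nodes alternately odd and even, beginning with odd, and require the last one to be even. Let $\pi$ exchange each odd node with its successor and fix all other nodes. This gives property 2. These clauses can be met exactly when

$$
V-b'q^K\equiv\rho\pmod2.
\tag{C.4}
$$

Now number both orders backward, starting from zero. Let $h_i$ exchange idle node $t$ with active leaf $k_0t+i-1$. There are at most $4q^K$ idle nodes and at least $(q-1)q^K\ge4k_0q^K$ active leaves, so these leaves exist.

This definition is local. For $t=0$, both nodes are within one step of the last bottom node. Each backward step in the idle order then moves the image back by $k_0$ steps. This gives property 3.

### C.5 Admissibility

Every permutation above stays within the tree of one root. A connected model is therefore one such tree, and (A1) holds. Its header and letters determine it up to isomorphism. There are $O((4q)^K)=O(q^{2K})$ choices at height $K$, and $q^K\le V$. Summing over $K$ proves (A2).

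For (A3), write a large $P$ as $3V+\rho$, and put $N_K=1+q+\dots+q^K$. Choose $K$ with $N_{K+1}\le V<N_{K+2}$. Then $V-N_K=bq^K+r$ with $q\le b<q^2+q$ and $0\le r<q^K$. Since $q$ is odd, one choice of $b'$ satisfies (C.4). Choose $j$ by (C.3), and put $\nu=\lfloor K/2\rfloor$. Both sides of the grid are exponential in $K$, so the accepting computation fits when $P$ is large.

The colors and clauses are obtained effectively from the machine for $D$. This proves Lemma 3.4. ∎

## Appendix D. Distance of the quantum Tanner codes

This appendix proves Lemma 3.3, using the construction of [6] and the local-minimality method of [7, 8].

### D.1 Two known inputs

A pair of codes $\mathcal C_1,\mathcal C_2\subseteq\mathbb F_2^\Delta$ is *$\kappa$-product-expanding* if every matrix $y\in\mathcal C_1\otimes\mathbb F_2^\Delta+\mathbb F_2^\Delta\otimes\mathcal C_2$ is a sum of at most $\operatorname{wt}(y)/(\kappa\Delta)$ columns from $\mathcal C_1$ and rows from $\mathcal C_2$. By [9, Theorem 1], there is $\kappa>0$ with the following property. For every large multiple $\Delta$ of four, there are codes of dimensions $\Delta/4$ and $3\Delta/4$ such that both $(\mathcal C_1,\mathcal C_2)$ and $(\mathcal C_1^\perp,\mathcal C_2^\perp)$ are $\kappa$-product-expanding.

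The group $\Gamma$ has finite index in $\mathrm{SL}_3(\mathbb Z)$, so it is finitely generated and has property (T) [23, Ch. 1]. Take a list of generators and their inverses, and append equally many identities. By property (T), averaging over this list has norm bounded away from one on the mean-zero functions of all finite quotients.

Let $\alpha_1,\dots,\alpha_\Delta$ list, with multiplicity, all products of a sufficiently large fixed number of entries. Then $4\mid\Delta$, the local codes above exist, and both left and right averaging have norm at most $\kappa/4$ on mean-zero functions.

### D.2 The code

The qubits are the *squares* $(g,a,b)\in G\times[\Delta]^2$. Such a square has four corners $(\alpha_a^ig\alpha_b^{i'},ii')$, where $i,i'\in\{0,1\}$. The squares at any vertex form a $\Delta\times\Delta$ array indexed by $(a,b)$.

At vertices of types $00$ and $11$, use a basis of $\mathcal C_1\otimes\mathcal C_2$ as $X$-checks. At types $10$ and $01$, use a basis of $\mathcal C_1^\perp\otimes\mathcal C_2^\perp$ as $Z$-checks. Each nonzero entry for type $ii'$ and column $(a,b)$ is the word $\lambda_a^i(\lambda'_b)^{i'}$. Each of $Q_X,Q_Z$ has $3\Delta^2/8$ rows, which gives the stated surplus. The code therefore has a logical qubit, and its distance is at most its length $\Delta^2|G|$.

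Row $a$ of the array at $(g,0i')$ is also row $a$ at $(\alpha_ag,1i')$. Column $b$ at $(g,i0)$ is also column $b$ at $(g\alpha_b,i1)$. Regard these lines as the *edges* of a multigraph. Every edge joins an $X$-vertex to a $Z$-vertex. Two such vertices share a disjoint union of lines, and their checks are orthogonal on each line. Hence the checks commute.

### D.3 The lower bound

Let $x$ be a nontrivial $X$-type logical operator. At each $Z$-vertex, its array lies in $\mathcal C_1\otimes\mathbb F_2^\Delta+\mathbb F_2^\Delta\otimes\mathcal C_2$. Decompose each array by product expansion. This assigns a codeword to every edge, with at most $2\operatorname{wt}(x)/(\kappa\Delta)$ nonzero edges. On each square, the two edges at either $Z$-corner sum to the value of $x$. In particular, the four edges sum to zero.

A *move* at a vertex adds the rows and columns of an element of $\mathcal C_1\otimes\mathcal C_2$ to the edges there. It preserves the zero sums. It leaves $x$ unchanged at a $Z$-vertex, and adds a stabilizer to $x$ at an $X$-vertex. Apply moves as long as they reduce the number of nonzero edges. Some nonzero edge remains, because $x$ is nontrivial.

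Let $f(v)$ count the remaining nonzero edges at $v$, and let $y_v$ be the sum of their codewords. Two decompositions of $y_v$ differ by a move, so product expansion gives $\operatorname{wt}(y_v)\ge\kappa\Delta f(v)$.

Each square in the support of $y_v$ has a nonzero edge not containing $v$. That edge meets a neighboring corner $u$, and together with the edge $vu$ it determines the square. Counting neighbors with multiplicity, we obtain

$$
\kappa\Delta f(v)\le\sum_{u\sim v}f(u).
$$

Multiply by $f(v)$ and sum over $v$. The multigraph consists of four bipartite Cayley graphs. If $f$ is nonzero at $S$ vertices, the spectral bound and the Cauchy–Schwarz inequality give

$$
\kappa\Delta\|f\|_2^2\le2\Delta\left(\frac\kappa4+\frac S{|G|}\right)\|f\|_2^2.
$$

Thus $S\ge\kappa|G|/4$. For the original vector $x$ we also have $S\le4\operatorname{wt}(x)/(\kappa\Delta)$. Hence $\operatorname{wt}(x)\ge\kappa^2\Delta|G|/16$. The dual local codes give the same bound for $Z$-type operators. This proves Lemma 3.3 with $\delta_0=\kappa^2\Delta/16$. ∎
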